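# The price of well-conditioned regularization for MTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors and on every $n$-point metric space, the best competitive ratio of mirror descent for metrical task systems (MTS) with a fixed regularizer whose Hessian varies by a factor of at most $\kappa$. The answer is $1+n/\kappa$, even if the algorithm may run on any finite-dimensional convex body that maps affinely to the probability simplex. In particular, Euclidean projected gradient descent with a fixed step size has ratio $\Omega(n/(\log n)^2)$ on every such body. If it is $1$-competitive for service costs, then its movement ratio is at least $n/2$, and $n-1$ is attainable on the simplex itself. Ebrahimnejad and Lee (2022) obtain the ratio $O((\log n)^2)$ by changing both the body and the regularizer; no choice of body makes the second change unnecessary.

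## 1 Introduction

An instance of MTS [BLS92] consists of a metric space $(X,d)$ with $n\ge2$ points, an initial state $\rho_0$, and cost vectors $c_1,c_2,\ldots\in\mathbb R_+^X$. After seeing $c_t$, an online algorithm selects $\rho_t\in X$ and pays $c_t(\rho_t)+d(\rho_{t-1},\rho_t)$. Write $\mathsf{cost}^*$ for the smallest total payment achievable offline.

We identify a randomized algorithm with the laws $\mu_t\in\Delta_X$ of its states. When consecutive laws are coupled optimally, its expected service and movement costs are
$$\mathsf{serv}=\sum_t\langle c_t,\mu_t\rangle,\qquad \mathsf{move}=\sum_t\mathbb W^1(\mu_{t-1},\mu_t),$$
where $\mathbb W^1$ is the transportation distance. Call the algorithm *$(\alpha_s,\alpha_m)$-competitive*, where $\alpha_s\ge1$, if there is a constant $\beta$ such that every cost sequence satisfies
$$\mathsf{serv}\le\alpha_s\,\mathsf{cost}^*+\beta,\qquad \mathsf{move}\le\alpha_m\,\mathsf{cost}^*+\beta .$$
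An algorithm with ordinary competitive ratio $\alpha$ is $(\alpha,\alpha)$-competitive.

The deterministic competitive ratio is $2n-1$ on every space [BLS92]. Randomization reduces this to $O((\log n)^2)$ [BCLL19], even with $\alpha_s=1$ [CL19]. Ebrahimnejad and Lee [EL22] achieve the same guarantee by mirror descent without a random embedding. Bubeck, Coester, and Rabani [BCR23] later proved that some spaces require $\Omega((\log n)^2)$. Thus the ratio in [EL22] cannot be improved in general. We ask how far the algorithm can be simplified.

**The body and the regularizer.** The approach of [EL22], following [ABBS10, BCN14], starts from Euclidean projected gradient descent on $\Delta_X$ and modifies it twice. The simplex is lifted to a polytope of flows in a DAG, and the squared norm is replaced by a multiscale entropy whose Hessian is, in general, unbounded.

Could a better lift do the work of both modifications? A point sliding along the boundary of a convex body responds to costs in a way that depends on its position, much as it does under a non-quadratic regularizer. The extra coordinates also serve as memory. Indeed, we show that on a bounded number of requests that each forbid one point, Euclidean projection on a suitable lift attains the ratio $O((\log n)^2)$.

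Our main result is that this power disappears on general inputs. On every metric space and every lift, Euclidean descent is at most a factor $O((\log n)^2)$ better than the best deterministic algorithm. A polylogarithmic ratio is possible exactly when the Hessian is allowed to vary by a factor of $n/\mathrm{poly}(\log n)$.

The closest earlier result that we know is due to Cheng, Levy, and Duchi [CLD19]. They show that Euclidean methods have polynomially suboptimal regret over the $\ell_1$ ball, whatever the preconditioner. There the body is given and movement is free. The linear lower bound for convex body chasing [Chr26] charges for movement inside the body, whereas we charge only for the movement of its image in $\Delta_X$. We know of no earlier bound that separates gradient descent on arbitrary lifts from general MTS algorithms.

## 2 Lifted bodies and the condition number

A *lift* of $X$ is a compact convex set $K$ in a finite-dimensional Euclidean space, together with an affine map $\pi:K\to\Delta_X$. We work in the affine hull of $K$, so $K$ has nonempty interior. A *regularizer* is a function $\Phi$ that is $C^2$ near $K$ and has positive definite Hessian on $K$. Its Bregman divergence is
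$$\mathbb D(u\,\|\,z)=\Phi(u)-\Phi(z)-\langle\nabla\Phi(z),u-z\rangle .$$

### 2.1 Mirror descent dynamics

Starting at any $z_0\in K$, the algorithm computes
$$z_t=\operatorname*{argmin}_{z\in K}\ \big\{\langle c_t,\pi(z)\rangle+\mathbb D(z\,\|\,z_{t-1})\big\} \tag{2.1}$$
and plays $\mu_t=\pi(z_t)$. The step size is absorbed into $\Phi$. The data $K,\pi,\Phi$ may depend arbitrarily on $(X,d)$, but do not change over time. The constant $\beta$ may depend on all of them.

Say that $\Phi$ is *$\kappa$-conditioned* if
$$\nabla^2\Phi(z)\preceq\kappa\,\nabla^2\Phi(z')\qquad\text{for all }z,z'\in K .$$
This notion is invariant under affine changes of coordinates. The case $\kappa=1$ is that of a quadratic regularizer, for which (2.1) is projected gradient descent in some Euclidean norm.

### 2.2 The tradeoff

The next theorem is proved in Section 3.

**Theorem 2.1.** *Consider any $n$-point metric space, any lift, and any $\kappa$-conditioned regularizer. If (2.1) is $(\alpha_s,\alpha_m)$-competitive, then*
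$$\text{(a)}\quad \alpha_m\ge\frac{n}{2\kappa\alpha_s},\qquad\qquad \text{(b)}\quad\alpha_m\ge\frac{n}{1024\,\kappa\,\lceil\log_2(640\alpha_s)\rceil^2}.$$
*In particular, its competitive ratio is $\Omega\big(n/(\kappa(\log n)^2)\big)$.*

Part (a) alone would leave room for a ratio of order $\sqrt{n/\kappa}$. Part (b) shows that even a polynomial sacrifice in service cost saves little movement. Both proofs use arbitrarily small cost vectors, so they also apply when large costs are first split into small pieces, as in [EL22].

Section 4 gives two nearly matching upper bounds.

**Theorem 2.2.** *For every $n$-point metric space, there is a quadratic regularizer on $K=\Delta_X$ for which (2.1) is $(1,n-1)$-competitive.*

**Theorem 2.3.** *For every $n$-point metric space and every $\kappa\ge1$, there are a lift and a $\kappa$-conditioned regularizer for which (2.1) is $(1,\alpha_m)$-competitive with*
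$$\alpha_m=O\Big(\frac n\kappa\log n+(\log n)^3\Big).$$
*On the uniform metric, one can take $\alpha_m=O(n/\kappa+\log n)$.*

For $\kappa=\alpha_s=1$, the bounds agree within a factor of two on every space. We do not know whether the logarithmic loss in Theorem 2.1(b) is necessary.

Finally, Section 5 constructs the example mentioned in the introduction. We write $\mathbf 1_x$ for the indicator vector of $x$.

**Theorem 2.4.** *For every $n$-point metric space, there is a constant $\beta$ with the following property. For every $N$, there are a lift, a quadratic regularizer, a starting point, and a number $C>0$ such that, on every sequence of at most $N$ costs of the form $C\mathbf 1_x$, the algorithm (2.1) has $\mathsf{serv}=0$ and $\mathsf{move}\le O((\log n)^2)\,\mathsf{cost}^*+\beta$.*

## 3 Lower bounds on an arbitrary lift

Section 3.1 proves a refinement of the usual Bregman inequality. Section 3.2 shows that the boundary of $K$ cannot damp small oscillations, which gives Theorem 2.1(a). For part (b), we must force oscillations while the offline algorithm pays no service cost. This is done in Section 3.3 by averaging many chords of $K$.

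Fix an $(\alpha_s,\alpha_m)$-competitive algorithm as in Theorem 2.1. Let $r_x=\min_{y\ne x}d(x,y)$. Since $r_x\mathbf 1_x$ is $1$-Lipschitz,
$$\mathbb W^1(\mu,\mu')\ge r_x|\mu_x-\mu'_x|. \tag{3.1}$$
Define a norm by $\|v\|^2=\max_{z\in K}\langle\nabla^2\Phi(z)v,v\rangle$. Then for every $z\in K$,
$$\|v\|^2/\kappa\le\langle\nabla^2\Phi(z)v,v\rangle\le\|v\|^2 .$$

In the proofs below, $\varepsilon$ denotes the size of a single cost. Constants in $O(\varepsilon)$ may depend on $X,K,\pi,\Phi$ and on a fixed duration $T$, but not on the current state.

### 3.1 Steps and sweeps

Suppose that a cost $c$ moves the algorithm from $z$ to $z'$. Let $H$ be the average of $\nabla^2\Phi$ over the segment $[z,z']$, and put $\xi=\nabla\Phi(z')-\nabla\Phi(z)=H(z'-z)$. Optimality in (2.1) says that
$$\langle\xi,u-z'\rangle+\langle c,\pi(u)-\pi(z')\rangle\ge0\qquad\forall u\in K. \tag{3.2}$$
Taking $u=z$ gives
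$$\langle H(z'-z),z'-z\rangle\le\langle c,\pi(z)-\pi(z')\rangle. \tag{3.3}$$
In particular, $\|z'-z\|=O(\varepsilon)$ when $\|c\|_\infty\le\varepsilon$. Expanding the divergences also gives
$$\mathbb D(u\,\|\,z')-\mathbb D(u\,\|\,z)=-\langle\xi,u-z'\rangle-\mathbb D(z'\,\|\,z)\le-\langle\xi,u-z'\rangle. \tag{3.4}$$

The next lemma measures progress toward one point $u$ while comparing service cost with a nearby point $u-v$. The discrepancy is charged to the algorithm's own movement.

**Lemma 3.1.** *Let $c=\varepsilon\mathbf 1_x$ and $m=\pi_x(z)-\pi_x(z')$. Then $m\ge0$, and whenever $u,u-v\in K$,*
$$\mathbb D(u\,\|\,z')-\mathbb D(u\,\|\,z)\le\varepsilon\big(\pi_x(u-v)-\pi_x(z')\big)+\sqrt{\varepsilon m}\,\|v\| .$$

*Proof.* By (3.3), we have $m\ge0$. Cauchy–Schwarz for the inner product defined by $H$ gives $|\langle\xi,v\rangle|\le\sqrt{\varepsilon m}\,\|v\|$. Write the right side of (3.4) as $-\langle\xi,u-v-z'\rangle-\langle\xi,v\rangle$, and apply (3.2) at $u-v$. ∎

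A *sweep of $S\subseteq X$ of duration $T$* consists of $T/\varepsilon$ rounds, where $\varepsilon$ is chosen to make this an integer. Each round presents $\varepsilon\mathbf 1_x$ once for each $x\in S$. If a round starts at $z$, and $z^{(x)}$ is the state just after the request at $x$, then
$$\sum_{x\in S}\pi_x(z^{(x)})=\sum_{x\in S}\pi_x(z)+O(\varepsilon). \tag{3.5}$$

**Lemma 3.2.** *If a sweep of duration $T$ starts at $z$, then every state $p$ that it visits satisfies*
$$\frac{\|p-z\|^2}{2\kappa}\le\mathbb D(z\,\|\,p)\le T .$$

*Proof.* The first inequality follows from the lower bound on the Hessian. For the second, sum Lemma 3.1 with $u=z$ and $v=0$, and discard the negative terms. ∎

To *drain $y$ to level $\theta>0$* is to present $\varepsilon\mathbf 1_y$ for as long as $\pi_y>\theta$. This terminates, since otherwise the service cost would diverge while $\mathsf{cost}^*$ stayed bounded.

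A *$(y,\theta,T)$-phase* drains $y$ to level $\theta$ and then sweeps $X\setminus\{y\}$ for duration $T$. An offline algorithm can stay at $y$ during sweeps and at a nearest neighbor of $y$ during drains. Hence $P$ such phases have
$$\mathsf{cost}^*\le2r_yP+\mathrm{diam}(X). \tag{3.6}$$

### 3.2 Small oscillations

Define
$$\eta_x(z)=\langle\nabla\pi_x,\nabla^2\Phi(z)^{-1}\nabla\pi_x\rangle .$$
In the interior of $K$, this is the rate at which a cost at $x$ removes mass from $x$. We show that the adversary can extract this rate even at the boundary. The use of an interior ball to control the boundary reaction is borrowed from the theory of sweeping processes, introduced by Moreau [Mor77].

**Lemma 3.3.** *Every state $\bar z$ reachable from $z_0$ satisfies $\sum_x r_x\eta_x(\bar z)\le\alpha_m$.*

*Proof.* Fix $T$. After reaching $\bar z$, sweep all of $X$ for duration $T$. By (3.5), for any fixed $u\in K$, the terms $\varepsilon(\pi_x(u)-\pi_x(z'))$ sum to $O(\varepsilon^2)$ over a full round. They therefore sum to $O(\varepsilon)$ over any initial part of the sweep. Lemma 3.1 with $u=\bar z$ and $v=0$ now shows that the state stays within $O(\sqrt\varepsilon)$ of $\bar z$.

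For a step with request $x$, put $\nu=-\xi-\varepsilon\nabla\pi_x$. By (3.2), $\langle\nu,z'-w\rangle\ge0$ for all $w\in K$. Choose a Euclidean ball in $K$ with center $u$ and radius $\varrho>0$. Using (3.4),
$$\varrho|\nu|\le\langle\nu,z'-u\rangle\le\mathbb D(u\,\|\,z)-\mathbb D(u\,\|\,z')+\varepsilon\big(\pi_x(u)-\pi_x(z')\big).$$
Sum this over the sweep. The divergences telescope, and both endpoints are within $O(\sqrt\varepsilon)$ of $\bar z$. Hence $\sum|\nu|\to0$ as $\varepsilon\to0$.

The mass removed from $x$ in a step is
$$\pi_x(z)-\pi_x(z')=\langle\nabla\pi_x,H^{-1}(\varepsilon\nabla\pi_x+\nu)\rangle,$$
and $H\to\nabla^2\Phi(\bar z)$ uniformly over the steps. By (3.1), the sweep causes movement at least $T\sum_xr_x\eta_x(\bar z)-o(1)$. It increases $\mathsf{cost}^*$ by at most $T$. Let $\varepsilon\to0$ and then $T\to\infty$. ∎

*Proof of Theorem 2.1(a).* Fix $y\in X$ and a small $\theta>0$. Alternate between presenting $\varepsilon(\mathbf 1-\mathbf 1_y)$ until $\pi_y\ge1-\theta$, and draining $y$ to level $\theta$. The first operation terminates for the same reason as the second. A cycle costs the offline algorithm at most $2r_y$.

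Let $\bar\eta=\kappa\eta_y(z_0)$. By (3.3), $\pi_y$ is monotone during each operation. Let $m$ be its absolute change in one step. Since $H\succeq\nabla^2\Phi(z_0)/\kappa$, Cauchy–Schwarz and (3.3) give $m^2\le\bar\eta\,\varepsilon m$, so $\varepsilon\ge m/\bar\eta$.

The step therefore has service cost at least $m(1-\pi_y(z'))/\bar\eta$ in the first operation, and at least $m\,\pi_y(z')/\bar\eta$ in the second. Comparing with integrals, every cycle after the first has service cost at least
$$\frac1{\bar\eta}\int_\theta^{1-\theta}\big((1-s)+s\big)\,ds-O(\varepsilon)=\frac{1-2\theta}{\bar\eta}-O(\varepsilon).$$
Repeating indefinitely and then letting $\varepsilon,\theta\to0$ gives $r_y\eta_y(z_0)\ge1/(2\kappa\alpha_s)$. Sum over $y$ and apply Lemma 3.3. ∎

These cycles have movement at least $2(1-2\theta)r_y$, so we also obtain $\alpha_m\ge1$.

### 3.3 Averaging chords

For $s>0$, define
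$$g_x(s)=\max\big\{\pi_x(p)-\pi_x(q):p,q\in K,\ \|p-q\|^2\le s\,r_x\big\}\in[0,1].$$
By Lemma 3.2, throughout the sweep of a $(y,\theta,T)$-phase we have
$$\pi_y\le\theta+g_y(2\kappa T/r_y). \tag{3.7}$$
Let $k=\lceil n/2\rceil$, and let $g(s)$ be the $k$th largest of the numbers $g_x(s)$. The function $g$ is nondecreasing. We first locate a range of scales over which it must grow.

**Lemma 3.4.** *We have $g\big(n/(32\alpha_m)\big)\le1/4$ and $g(20\kappa\alpha_s)\ge1/2$.*

*Proof.* Cauchy–Schwarz gives $g_x(s)^2\le s\,r_x\eta_x(z_0)$. Thus $k\,g(s)^2\le s\alpha_m$ by Lemma 3.3, which proves the first claim.

Suppose that $g_y(20\kappa\alpha_s)<1/2$ for some $y$. Repeat $(y,1/4,T)$-phases with $T=10\alpha_sr_y$. By (3.7), $\pi_y\le3/4$ during every sweep. By (3.5), each sweep then has service cost at least $T/4-O(\varepsilon)$. Since $T/4>2\alpha_sr_y$, this contradicts (3.6) and the service guarantee when $\varepsilon$ is small. ∎

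The main step is to show that growth of $g$ forces movement. Half of the points are slow to gain mass at scale $s$, and we hide the offline algorithm at one of them. Half of the points have chords at scale $2s$ that shift more mass. After averaging these chords, any one of them can be traversed by a displacement only $1/k$ times its length. Lemma 3.1 then forces the algorithm to move.

**Lemma 3.5.** *If $g(2s)-g(s)\ge\delta\ge12/n$ for some $s>0$, then $\alpha_m\ge n\delta^2/(64\kappa)$.*

*Proof.* Put $G=g(2s)$. Choose a set $Z$ of $k$ points and, for each $x\in Z$, points $p_x,q_x\in K$ with
$$\pi_x(p_x)-\pi_x(q_x)\ge G,\qquad\|p_x-q_x\|^2\le2s\,r_x .$$
Define
$$u=\frac1k\sum_{x\in Z}p_x,\qquad v_x=\frac{p_x-q_x}{k}\quad(x\in Z),\qquad v_x=0\quad(x\notin Z).$$
Convexity gives $u\in K$ and $u-v_x\in K$ for every $x$.

At least $n/2$ points $y$ satisfy $g_y(s)\le g(s)$. Choose one of them with $\pi_y(u)\le2/n$. Present $P$ consecutive $(y,3/n,T)$-phases, where
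$$T=\frac{s\,r_y}{2\kappa}.$$
We track the potential $\mathbb D(u\,\|\,z)$, taking $\varepsilon$ small but independent of $P$.

During a drain, $\pi_y(z')\ge3/n-O(\varepsilon)\ge\pi_y(u)$. By Lemma 3.1 with $v=0$, the potential does not increase.

During a sweep, apply Lemma 3.1 with $v=v_x$ to each request at $x$. Since $|Z\setminus\{y\}|\ge k-1$,
$$\sum_{x\ne y}\pi_x(u-v_x)\le1-\frac{k-1}{k}G\le1-G+\frac2n .$$
On the other hand, (3.5) and (3.7) show that in each round,
$$\sum_{x\ne y}\pi_x(z^{(x)})\ge1-\frac3n-g(s)-O(\varepsilon)\ge1-G+\delta-\frac3n-O(\varepsilon).$$
Because $\delta\ge12/n$, the first terms on the right side of Lemma 3.1 sum to at most $-\varepsilon\delta/2$ per round, and to at most $-PT\delta/2$ overall.

The remaining terms come from at most $PkT/\varepsilon$ steps. By (3.1), the sum of $r_xm$ over these steps is at most $\mathsf{move}$. Cauchy–Schwarz gives
$$\sum\sqrt{\varepsilon m}\,\|v_x\|\le\frac{\sqrt{2s}}k\sum\sqrt{\varepsilon\,r_xm}\le\sqrt{\frac{2sPT\cdot\mathsf{move}}k}.$$
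As the potential is nonnegative, we conclude that
$$\frac{PT\delta}2\le\mathbb D(u\,\|\,z_0)+\sqrt{\frac{2sPT\cdot\mathsf{move}}k}.$$

By (3.6), $\mathsf{move}\le2\alpha_mr_yP+O(1)$. Dividing by $P$ and letting $P\to\infty$ yields $T^2\delta^2/4\le4sT\alpha_mr_y/k$. Therefore
$$\alpha_m\ge\frac{kT\delta^2}{16\,s\,r_y}=\frac{k\delta^2}{32\kappa}\ge\frac{n\delta^2}{64\kappa}.\qquad∎$$

*Proof of Theorem 2.1(b).* Let $J=\lceil\log_2(640\alpha_s)\rceil$. We may assume that $\alpha_m\le n/\kappa$. We may also assume that $n\ge48J$, since otherwise the claim follows from $\alpha_m\ge1$.

The ratio of the two scales in Lemma 3.4 is $640\kappa\alpha_s\alpha_m/n\le2^J$. Hence some $s$ satisfies $g(2s)-g(s)\ge1/(4J)$. Apply Lemma 3.5 with $\delta=1/(4J)$. ∎

### 3.4 Polynomial regularizers

Lemma 3.3 does not involve $\kappa$. On the uniform metric, it also rules out polynomials of low degree, however badly conditioned they are.

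**Corollary 3.6.** *Let $X$ be uniform with $n\ge6$, and let the regularizer be a polynomial of degree $\ell$ on any lift. If (2.1) is $(\alpha_s,\alpha_m)$-competitive, then $\alpha_s\alpha_m\ge n/(2^{13}\ell^4)$.*

*Proof.* Normalize the distances to $1$. At any reachable state $z$, at least $n/2$ points have mass at most $1/4$. By Lemma 3.3, one of them, $y$, has $\eta_y(z)\le2\alpha_m/n$.

Consider $p\in K$ with $\pi_y(p)\ge1/2$, and let $f(s)=\frac{d^2}{ds^2}\Phi(z+s(p-z))$. Cauchy–Schwarz gives $f(0)\ge n/(32\alpha_m)$. Markov's inequality for polynomials states that $\max|f'|\le2\ell^2\max|f|$ on $[0,1]$. Thus $f\ge f(0)/2$ on an interval of length $1/(4\ell^2)$ containing a maximizer of $f$, and
$$\mathbb D(z\,\|\,p)=\int_0^1sf(s)\,ds\ge\frac{f(0)}{64\ell^4}\ge\frac n{2^{11}\alpha_m\ell^4}.$$

By Lemma 3.2, a sweep of $X\setminus\{y\}$ of duration $T=n/(2^{12}\alpha_m\ell^4)$ keeps $\pi_y<1/2$. It has service cost at least $T/2-O(\varepsilon)$ and costs the offline algorithm at most $1$. Repeating from the new state gives $\alpha_s\ge T/2$. ∎

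## 4 Algorithms and competitive analysis

In both constructions, the optimality conditions describe a current that flows from high potential to low potential. In this section, an additive $O(1)$ denotes a quantity bounded independently of the cost sequence.

### 4.1 An electrical norm

The following lemma is due to Coppersmith, Doyle, Raghavan, and Snir, who used it to design competitive random walks. We include the short proof.

**Lemma 4.1** ([CDRS93])**.** *There is a connected network on $X$ with conductances $C_{xy}\ge0$ whose effective resistances satisfy $R(x,y)\le2d(x,y)$, and for which*
$$\sum_{\{x,y\}}C_{xy}\,d(x,y)=\frac{n-1}2 .$$

*Proof.* Let $\tau(C)$ be the weighted number of spanning trees. Maximize $\log\tau(C)-2\sum C_{xy}d(x,y)$ over $C\ge0$. The maximum is attained at a connected network. By Kirchhoff's formula, $\partial\log\tau/\partial C_{xy}=R(x,y)$. Thus $R(x,y)\le2d(x,y)$, with equality when $C_{xy}>0$. Finally, $\sum C_{xy}R(x,y)=n-1$ because $\tau$ is homogeneous of degree $n-1$. ∎

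*Proof of Theorem 2.2.* Let $Q$ be the Laplacian of this network, and $Q^+$ its pseudoinverse. Take $\Phi(\mu)=\frac12\langle\mu,Q^+\mu\rangle$. The KKT conditions for (2.1) give
$$\mu_t=\mu_{t-1}-Qh_t,$$
where $h_t\le c_t$, with equality on the support of $\mu_t$.

We claim that $h_t\ge0$. The set $U=\{x:h_t(x)<0\}$ has $\mu_t(U)=0$, so $U\ne X$. If $U$ were nonempty, connectivity would give the contradiction
$$\mu_t(U)-\mu_{t-1}(U)=\sum_{x\in U,\,y\notin U}C_{xy}\big(h_t(y)-h_t(x)\big)>0 .$$

Put $V_t=h_1+\cdots+h_t$, so that $QV_t=\mu_0-\mu_t$. Since $R(x,y)=Q^+_{xx}+Q^+_{yy}-2Q^+_{xy}$, the function $W_t=V_t+\frac12R\mu_0$ differs from $\frac12R\mu_t$ by a constant. Effective resistance is a metric and $R\le2d$, so $W_t$ is $1$-Lipschitz. Every offline trajectory therefore satisfies
$$W_t(\rho_t)\le W_{t-1}(\rho_{t-1})+d(\rho_{t-1},\rho_t)+c_t(\rho_t). \tag{4.1}$$
After $N$ requests, it follows that $\max_xV_N(x)\le\mathsf{cost}^*+O(1)$.

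For the service cost, we have
$$\sum_t\langle c_t,\mu_t\rangle=\sum_t\langle h_t,\mu_0-QV_t\rangle=\langle V_N,\mu_0\rangle-\tfrac12\langle V_N,QV_N\rangle-\tfrac12\sum_t\langle h_t,Qh_t\rangle\le\max_xV_N(x).$$
For the movement cost, transport mass along the electrical current. Since $h_t\ge0$,
$$\mathsf{move}\le\sum_t\sum_{\{x,y\}}C_{xy}\,d(x,y)\big(h_t(x)+h_t(y)\big)\le(n-1)\max_xV_N(x).\qquad∎$$

### 4.2 A truncated entropy

We adapt the weighted entropy of [BCLL19], and its analysis, by bounding the second derivative from both sides.

We use the following consequence of the tree embedding of [FRT04] and the depth reduction of [BBMN15]. There is a finitely supported distribution $(p_{\mathcal T})$ on rooted trees with positive edge lengths and leaf set $X$ such that:

- each tree has at most $2n$ vertices and depth at most $D=O(\log n)$;
- $d_{\mathcal T}\ge d$ for each tree, and $\mathbb E\,d_{\mathcal T}\le Ld$ with $L=O(\log n)$.

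For the uniform metric, a single star gives $L=D=1$.

We may assume that $\kappa\le n$. Let $\lambda=2\ln(2\kappa)$, and choose $\varphi$ with
$$\varphi''(s)=\frac1{2L}\max\Big\{1,\frac1{\lambda s+1/\kappa}\Big\}.$$
On $[0,1]$, this varies by a factor of at most $\kappa$. Using $1+\lambda\kappa\le e^\lambda$, we also have
$$\int_0^1\varphi''(s)\,ds\le\frac1L,\qquad 1\le2L\Big(\frac1\kappa+\lambda s\Big)\varphi''(s). \tag{4.2}$$

Given a tree and a distribution on its leaves, let $F_v$ be the mass in the subtree of $v$. For a non-root vertex $v$, let $\omega_v$ be the length of the edge to its parent $\bar v$. Define $\Phi_{\mathcal T}=\sum_v\omega_v\varphi(F_v)$, summing over non-root vertices.

**Lemma 4.2.** *Fix an offline trajectory and put $B=\sum_t\big[c_t(\rho_t)+d_{\mathcal T}(\rho_{t-1},\rho_t)/L\big]$. Mirror descent on $\Delta_X$ with regularizer $\Phi_{\mathcal T}$ has service cost at most $B+O(1)$. Its movement in $d_{\mathcal T}$ is at most*
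$$4L\big(2n/\kappa+\lambda(D+1)\big)B+O(1).$$

*Proof.* Consider a step from $F$ to $F'$ with cost $c$. The KKT conditions provide numbers $h_v$ with
$$h_{\bar v}-h_v=\omega_v\big(\varphi'(F'_v)-\varphi'(F_v)\big), \tag{4.3}$$
where $h_x\le c_x$ at each leaf, with equality if $F'_x>0$.

The signed flow $F'-F$ runs from larger to smaller values of $h$, and is conserved at every internal vertex. The set $U=\{v:h_v<0\}$ omits some leaf, and its own leaves have $F'_x=0$. If $U$ were nonempty, it would have positive net inflow although none of its leaves gains mass. Hence $h\ge0$.

Let $V_t(v)$ be the sum of $h_v$ over the first $t$ steps. By (4.2) and (4.3), $V_t$ is $(1/L)$-Lipschitz on the tree. Arguing as in (4.1), we obtain
$$\sum_th_v\le B+O(1)\qquad\text{for every vertex }v. \tag{4.4}$$

Put $\chi(s)=s\varphi'(s)-\varphi(s)$, so that $\chi'(s)=s\varphi''(s)$. Let $E_v\ge0$ be $\omega_v$ times the Bregman divergence of $\varphi$ at $(F'_v\,\|\,F_v)$. Then (4.3) gives
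$$\omega_v\big(\chi(F'_v)-\chi(F_v)\big)=F'_v(h_{\bar v}-h_v)-E_v. \tag{4.5}$$
Sum this over time and over all strict descendants $v$ of a vertex $u$. The left side telescopes to $O(1)$, and therefore
$$\sum_tF'_uh_u=\sum_t\Big(\sum_{\text{leaves }x\preceq u}F'_xc_x+\sum_{v\prec u}E_v\Big)+O(1). \tag{4.6}$$

Write $E=\sum_t\sum_vE_v$. At the root, (4.4) and (4.6) yield $\mathsf{serv}+E\le B+O(1)$, which proves the first claim. Summing (4.6) over all $u$ gives
$$\sum_t\sum_uF'_uh_u+E\le(D+1)(\mathsf{serv}+E)+O(1)\le(D+1)B+O(1). \tag{4.7}$$

If $F'_v<F_v$, integrate the second inequality of (4.2) over $[F'_v,F_v]$. Using (4.3), (4.5), and $h\ge0$, we get
$$\omega_v(F_v-F'_v)_+\le2L\Big(\frac{h_v}\kappa+\lambda\,(F'_vh_v+E_v)\Big).$$
By (4.4) and (4.7), these decreases sum to at most $2L(2n/\kappa+\lambda(D+1))B+O(1)$. The total movement $\sum_t\sum_v\omega_v|F'_v-F_v|$ is twice their sum, up to $O(1)$. ∎

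*Proof of Theorem 2.3.* Let $K$ be a product of copies of $\Delta_X$, one for each tree, and set
$$\pi(z)=\sum_{\mathcal T}p_{\mathcal T}\,z^{\mathcal T},\qquad\Phi(z)=\sum_{\mathcal T}p_{\mathcal T}\,\Phi_{\mathcal T}(z^{\mathcal T}).$$
Then $\Phi$ is $\kappa$-conditioned, and (2.1) acts separately on each factor. Since $d\le d_{\mathcal T}$ and $\mathbb W^1$ is convex, the service and movement costs are at most their averages over the trees. For an optimal offline trajectory, $\mathbb E\,B\le\mathsf{cost}^*$. Now apply Lemma 4.2. ∎

## 5 A lift for short sequences of large costs

Let $\mathcal W$ be the set of words over $X$ of length at most $N$ in which consecutive letters differ. We place these words in Euclidean space so that appending a letter is an orthogonal projection.

**Lemma 5.1.** *There are affinely independent points $(v_w)_{w\in\mathcal W}$ such that, whenever $wx\in\mathcal W$, the point $v_{wx}$ is the orthogonal projection of $v_w$ onto*
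$$A_x=\mathrm{aff}\{v_{w'}:w'\text{ ends in }x\}.$$

*Proof.* Put $v_\emptyset=0$, and assign orthonormal vectors to the one-letter words. Add the other words one at a time in order of length, maintaining the claim for the points defined so far.

To add $wx$, let $p$ be the projection of $v_w$ onto the current $A_x$. Let $Y$ be the linear span of $A_x-A_x$ and of all earlier differences $v_{w'}-v_{w'x}$. Since $w$ does not end in $x$, none of these generators involves $v_w$. Affine independence therefore gives $v_w-p\notin Y$.

Let $h\ne0$ be the component of $v_w-p$ orthogonal to $Y$. Choose a vector $e$ in a new orthogonal direction with $|e|=|h|$, and set
$$v_{wx}=p+\tfrac12(h+e).$$
This preserves affine independence and adds the single direction $h+e$ to $A_x$. That direction is orthogonal to all earlier differences $v_{w'}-v_{w'x}$. The new difference $v_w-v_{wx}$ is orthogonal to the old directions of $A_x$, and
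$$\langle v_w-v_{wx},h+e\rangle=|h|^2-\tfrac12\big(|h|^2+|e|^2\big)=0 .\qquad∎$$

*Proof of Theorem 2.4.* Fix an $O((\log n)^2)$-competitive algorithm $\mathcal A$, such as that of [EL22]. For $w=x_1\cdots x_j\in\mathcal W$, run $\mathcal A$ on the costs $\mathrm{diam}(X)\mathbf 1_{x_i}$. In its final distribution, move the mass at $x_j$ to another point. Then mix in the uniform distribution on $X\setminus\{x_j\}$ with weight $2^{-j}$. Call the result $\mu(w)$, and let $\mu(\emptyset)$ be uniform on $X$.

We have $\mu(w)_x=0$ exactly when $w$ ends in $x$. The transportation distance from $\mu(w)$ to the distribution of $\mathcal A$ is at most the latest service cost of $\mathcal A$ plus $2^{-j}\mathrm{diam}(X)$. So the movement of $\mu$ along the prefixes of a word is at most twice the total cost of $\mathcal A$, plus $O(\mathrm{diam}(X))$.

Let $K$ be the simplex with vertices $v_w$, and define $\pi$ by $\pi(v_w)=\mu(w)$. Take $\Phi(z)=|z|^2/2$ and $z_0=v_\emptyset$. By the optimality condition (3.2), the cost $C\mathbf 1_x$ moves $v_w$ to $v_{wx}$ provided that
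$$\langle v_{wx}-v_w,\,v_{w'}-v_{wx}\rangle+C\mu(w')_x\ge0\qquad\forall w'\in\mathcal W .$$
If $w'$ ends in $x$, both terms vanish. Otherwise $\mu(w')_x>0$. There are finitely many inequalities, so a sufficiently large $C\ge\mathrm{diam}(X)$ satisfies all of them. An immediately repeated request leaves the state unchanged.

Thus (2.1) plays $\mu(w)$, where $w$ is the request sequence with immediate repetitions removed, and pays no service cost. Removing requests and lowering costs cannot increase $\mathsf{cost}^*$, so the guarantee of $\mathcal A$ gives the stated bound, with $\beta$ independent of $N$. ∎
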